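\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ln}[2]{\left\| #1 \right\|_{L^{#2}}}

\title{The Best Iterate of AdaGrad-Norm:\\
Sharp Confidence Bounds and All Tail Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations AdaGrad-Norm needs to visit an $\eps$-stationary point of a smooth non-convex objective with probability $1-\delta$. Under affine noise variance the answer is $\Theta(\eps^{-4}\ln^2(1/\eps)\,\delta^{-1/2})$. In particular, the smallest squared gradient norm after $T$ iterations is $\cO(\ln T/(\sqrt T\delta^{1/4})+1/(T\sqrt\delta))$. Under the same assumptions, \citet{wang2023} obtained the confidence factor $\delta^{-2}$, which was later reduced to $\delta^{-1}$. Our analysis does not need a finite variance. If the stochastic gradient obeys an affine bound on its $p$-th moment, for any $1<p<2$, the answer is $\Theta(\eps^{-q(q+2)/2}\ln^{q/2}(1/\eps)\,\delta^{-1/p})$, where $q=p/(p-1)$. Earlier guarantees under such noise required $p>4/3$, a bounded objective, or i.i.d.\ additive noise. The upper bounds hold for every learning rate and use no clipping. They rest on the observation that a step can point uphill on average only if the denominator of the update is expected to grow by more than the gradient norm.
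\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi2011,mcmahan2010} sets its step size from the gradients it has seen, and so can be run without knowing the smoothness of the objective or the level of noise. Its scalar version, AdaGrad-Norm, takes a learning rate $\eta>0$, a point $\bw_1\in\R^d$ and a conditioner $\nu_0>0$. Given a stochastic gradient $g_t$ of $f$ at $\bw_t$, it sets
\begin{equation}\label{eq:alg}
\nu_t=\nu_{t-1}+\|g_t\|^2,\qquad \bw_{t+1}=\bw_t-\eta\,\frac{g_t}{\sqrt{\nu_t}} .
\end{equation}
Suppose that $f$ is smooth and bounded below, and that the conditional second moment of $g_t$ is at most $D_0+D_1\|\nabla f(\bw_t)\|^2$. Refining \citet{ward2020} and \citet{faw2022}, the main theorem of \citet{wang2023} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:wang}
\min_{t\le T}\|\nabla f(\bw_t)\|^2=\cO\left(\frac1{\delta^2}\left(\frac1T+\frac{\sqrt{D_0}\,\ln(e+D_0T)}{\sqrt T}\right)\right).
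\end{equation}

Later work has addressed two weaknesses of this guarantee. The first is the price of confidence. \citet{jin2024} reduced $\delta^{-2}$ to $\delta^{-1}$, while \citet{chezhegov2025} showed on a convex example that some power of $1/\delta$ is unavoidable. The second is the need for a finite variance. When the noise has only a bounded $p$-th moment, \citet{liu2026} proved a rate that vanishes for $p>4/3$. For i.i.d.\ additive noise, \citet{jiang2027} showed that the \emph{average} squared gradient norm converges on every problem exactly when $p\ge6/5$. Neither result settles what happens to the \emph{best} iterate, which is the quantity in \eqref{eq:wang}.

\textbf{How long can AdaGrad-Norm avoid every point with a small gradient?} We answer this by bounding a moment of
\[
N_\eps:=\inf\{t\ge1:\|\nabla f(\bw_t)\|\le\eps\}-1 .
\]
Note that $\min_{t\le T}\|\nabla f(\bw_t)\|>\eps$ if and only if $N_\eps\ge T$.

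\paragraph{Contributions.}
\begin{itemize}
\item Under the assumptions of \citet{wang2023}, the factor $\delta^{-2}$ in \eqref{eq:wang} can be deleted if $T$ is replaced by $T\sqrt\delta$ (Theorem~\ref{thm:main}). The leading term then scales as $\delta^{-1/4}$. Measured in iterations, the power of $1/\delta$ falls to $1/2$, from $4$ in \citet{wang2023} and $2$ in \citet{jin2024}.
\item The same theorem gives a polynomial rate under an affine $p$-th moment bound for \emph{every} $p\in(1,2]$. The noise may depend on the whole past, and $f$ may be unbounded above. Thus the best iterate has no convergence threshold in $p$.
\item When the moment bound has a positive constant term, we prove matching lower bounds for every $p$, jointly in $\eps$ and $\delta$ and including the logarithms (Theorem~\ref{thm:lower}). For $p=2$ we also match the case $D_0=0$, $D_1>1$.
\item Under affine variance, we bound the average squared gradient norm with confidence factor $\delta^{-1/2}$ (Theorem~\ref{thm:avg}). This improves on \citet{jin2024} in their own criterion.
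\end{itemize}

\paragraph{Organization of this paper.} Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:motiv} explains the idea. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:avg} and~\ref{sec:lower} treat the average and the lower bounds. Section~\ref{sec:related} discusses the literature.

\section{Preliminary}\label{sec:prelim}

\textbf{Notations.} Let $\cF_t=\sigma(g_1,\dots,g_{t-1})$ and $\E_t=\E[\,\cdot\mid\cF_t]$. We write $\|\cdot\|$ for the Euclidean norm and $\Ln{X}{m}=(\E|X|^m)^{1/m}$. With $f^*=\inf f$, put
\[
G_t=\|\nabla f(\bw_t)\|,\quad \Delta_t=f(\bw_t)-f^*,\quad b_t=\sqrt{\nu_t},\quad r_t=b_t-b_{t-1},\quad u_t=g_t/b_t .
\]
Throughout, $p\in(1,2]$ and $q=p/(p-1)\ge2$, so that $1/(p-1)=q/p=q-1$. The constant $C_p$ and the constants hidden by $\lesssim$ depend only on $p$. The symbols $\cO$ and $\Theta$ may also hide $\eta$, $\nu_0$ and the parameters of the assumptions below, but never $T$, $\eps$, $\delta$ or $d$.

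\medskip\noindent\textbf{Assumptions.}

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(\bw_1)-f^*\le\Delta$, for some finite $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Affine $p$-th moment]\label{as:noise}
There are $\sigma_0\ge0$ and $\sigma_1\ge1$ such that, for all $t$, $\E_t g_t=\nabla f(\bw_t)$ and $\E_t\|g_t\|^p\le\sigma_0^p+\sigma_1^pG_t^p$.
\end{assumption}

For $p=2$ these are the assumptions of \citet{wang2023}, with $D_0=\sigma_0^2$ and $D_1=\sigma_1^2$; one may always enlarge $D_1$ to at least $1$. A bounded or affine \emph{central} $p$-th moment also implies Assumption~\ref{as:noise}. Assumption~\ref{as:smooth} has the standard consequences
\begin{equation}\label{eq:descent}
G_t^2\le2L\Delta_t,\qquad
\Delta_{t+1}\le\Delta_t-\eta\langle\nabla f(\bw_t),u_t\rangle+\frac{L\eta^2}{2}\|u_t\|^2 .
\end{equation}

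We use two classical inequalities \citep{bdg1972}. For each $m\ge1$ there is $C_m$ such that, for all martingale differences $X_t$ and all non-negative random variables $z_t$,
\begin{align}
\Ln{\max_k\Big|\sum_{t\le k}X_t\Big|}{m}&\le C_m\Ln{\Big(\sum_tX_t^2\Big)^{1/2}}{m},\label{eq:bdg}\\
\Ln{\sum_t\E_tz_t}{m}&\le C_m\Ln{\sum_tz_t}{m}.\label{eq:dual}
\end{align}

\section{Motivation: uphill steps enlarge the denominator}\label{sec:motiv}

Since $b_t$ depends on $g_t$, the direction $u_t$ is biased, and the expected step may point uphill. This can only happen at a cost. Indeed, $b_{t-1}u_t=g_t-r_tu_t$ and $\|u_t\|\le1$, so
\[
b_{t-1}\langle\nabla f(\bw_t),\E_tu_t\rangle\ge G_t^2-G_t\,\E_tr_t .
\]
Therefore
\begin{equation}\label{eq:key}
\langle\nabla f(\bw_t),\E_tu_t\rangle<0\quad\Longrightarrow\quad\E_tr_t>G_t .
\end{equation}
On the other hand, $\|g_t\|\le b_t$ gives
\begin{equation}\label{eq:rise}
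r_t=\frac{\|g_t\|^2}{b_t+b_{t-1}}\le\frac{\|g_t\|^p}{b_t^{p-1}},
\end{equation}
so little of the expected growth can come from outcomes in which $b_t$ is large. This suggests the auxiliary functions
\[
\chi_B(t):=\min\{b_t,B\},\qquad B>0 .
\]
With $B$ chosen according to the size of $G_t$, each uphill step raises $\chi_B$ in expectation by a constant multiple of $G_t$. The total rise of $\chi_B$ is at most $B$. This limits how high the objective can climb, however long the run is.

The gain in $\delta$ has a separate source. Let $S$ be the sum of $G_t^2$ over $t\le N_\eps$. On these steps the $p$-th moment of $g_t$ is at most an $\eps$-dependent multiple of $G_t^2$, so $S$ controls the $p$-th moment of the denominator. The descent inequality bounds $S$, in turn, by roughly the height of the objective times the denominator. Combining the two bounds controls $S$ in $L^p$.

\section{A sharp convergence analysis of AdaGrad-Norm}\label{sec:main}

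For $\eps>0$ define
\begin{gather*}
Q=\begin{cases}\sigma_0^2\ln(e+\sigma_0/\eps),&p=2,\\ \sigma_0^q\,\eps^{2-q},&p<2,\end{cases}
\qquad\quad K=\frac{\sigma_0^p+\sigma_1^p\eps^p}{\eps^2},\\
Z=\frac{K}{b_0^{p-1}}\Big(\frac\Delta\eta+\sigma_1^qL\eta+\sqrt Q\Big),\qquad\quad \ell=\ln(e+Z).
\end{gather*}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, for all $\eta,\nu_0,\eps>0$,
\begin{equation}\label{eq:main}
\Ln{N_\eps}{p}\le U(\eps):=C_p\left[\frac{\sqrt{\nu_0}\,\Delta}{\eta\eps^2}+
\left(\frac{\sigma_0+\sigma_1\eps}{\eps^2}\right)^{q}\left(\frac\Delta\eta+\sigma_1^qL\eta\,\ell+\sqrt{Q\ell}\right)^{q}\right].
\end{equation}
Consequently, let $T\ge1$, $\delta\in(0,1)$ and $\widetilde T=T\delta^{1/p}$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] if $p=2$, then
\[
\min_{t\le T}\|\nabla f(\bw_t)\|^2=\cO\left(\frac1{T\sqrt\delta}+\frac{\sigma_0\ln(e+\sigma_0^2T\sqrt\delta)}{\sqrt T\,\delta^{1/4}}\right),
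\]
with a constant that stays bounded as $\sigma_0\to0$;
\item[(b)] if $p<2$ and $\widetilde T$ exceeds a constant depending on the problem parameters, then
\[
\min_{t\le T}\|\nabla f(\bw_t)\|^2=\cO\left((\ln\widetilde T)^{\frac{2(p-1)}{3p-2}}\;\widetilde T^{-\frac{4(p-1)^2}{p(3p-2)}}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) keeps the $\cO(1/T)$ rate of \citet{wang2023} when $D_0=0$. Their constants grow polynomially in $1/\nu_0$, whereas \eqref{eq:main} depends on $1/\nu_0$ only through $\ell$. In part (b) the gradient norm decays with exponent $\frac1q-\frac1{q+2}$. The general bound of \citet{liu2026}, which holds for the stronger averaged criterion, has exponent $\frac1q-\frac14$. Ours is larger for every $p<2$, and it stays positive for $p\le4/3$.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We prove three lemmas for a general random horizon, so that they can be reused in Section~\ref{sec:avg}. Fix $\eps>0$. Let $\rho\ge0$ be a bounded integer random variable with $\{t\le\rho\}\in\cF_t$ for all $t$. Let $\omega\ge0$ be a constant with $\sum_{t\le\rho}G_t^2\ind_{G_t\le\eps}\le\omega$ almost surely. Define
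\[
S=\sum_{t\le\rho}G_t^2,\qquad P=\sum_{t\le\rho}(\sigma_0^p+\sigma_1^pG_t^p),\qquad H=L\eta^2+\max_{t\le\rho+1}\Delta_t .
\]
These variables are bounded, because each step has length at most $\eta$. Finally, put
\[
m=2pq,\qquad h=\Ln{H}{m},\qquad\lambda=\ln\big(e+\Ln{P}{p}/b_0^p\big).
\]
Stage I bounds $h$. Stage II turns this into a bound on $S$, and hence on $N_\eps$.

\medskip\noindent\textbf{Stage I: Bounding the height of the objective.}
Call $t$ an \emph{uphill step} if $t\le\rho$, $G_t>\eps$ and $\langle\nabla f(\bw_t),\E_tu_t\rangle<0$. This event belongs to $\cF_t$. Let $W$ be the sum of $G_t^2$ over the uphill steps.

\begin{lemma}\label{lem:uphill}
$\Ln{W}{m}\lesssim Q+\sigma_1^qLh$.
\end{lemma}

\begin{proof}
For integers $k\ge0$ let $\gamma_k=2^k\eps$, and define $B_k$ by
\[
B_k^{p-1}=2\big(\sigma_0^p+(2\sigma_1\gamma_k)^p\big)/\gamma_k .
\]
Say that an uphill step $t$ has level $k$ if $\gamma_k<G_t\le2\gamma_k$. At such a step, \eqref{eq:key} gives $\E_tr_t>\gamma_k$, while \eqref{eq:rise} and Assumption~\ref{as:noise} give
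\[
\E_t[r_t\ind_{b_t>B_k}]\le\E_t\|g_t\|^p/B_k^{p-1}\le\gamma_k/2 .
\]
Hence
\[
\E_t\big[\chi_{B_k}(t)-\chi_{B_k}(t-1)\big]\ge\E_t[r_t\ind_{b_t\le B_k}]\ge\gamma_k/2 .
\]
Let $z_t=8\gamma_k(\chi_{B_k}(t)-\chi_{B_k}(t-1))$ if $t$ is an uphill step of level $k$, and $z_t=0$ if $t$ is not uphill. Then $z_t\ge0$, and $G_t^2\le4\gamma_k^2\le\E_tz_t$ at an uphill step of level $k$. Thus $W\le\sum_t\E_tz_t$.

By \eqref{eq:descent}, level $k$ can occur only if $\gamma_k^2\le2LH$. Each $\chi_{B_k}$ is non-decreasing with values in $[0,B_k]$. So, on every sample path,
\[
\sum_tz_t\le8\sum_{k:\,\gamma_k^2\le2LH}\gamma_kB_k
\lesssim\sum_{k:\,\gamma_k^2\le2LH}\big(\sigma_0^q\gamma_k^{2-q}+\sigma_1^q\gamma_k^2\big).
\]
The terms $\sigma_1^q\gamma_k^2$ sum to $\lesssim\sigma_1^qLH$. If $\gamma_k>\sigma_0$, then $\sigma_0^q\gamma_k^{2-q}\le\sigma_1^q\gamma_k^2$. The remaining terms $\sigma_0^q\gamma_k^{2-q}$, those with $\gamma_k\le\sigma_0$, sum to $\lesssim Q$: for $q>2$ they form a decreasing geometric series, and for $q=2$ there are $\lesssim\ln(e+\sigma_0/\eps)$ of them. Thus $\sum_tz_t\lesssim Q+\sigma_1^qLH$, and \eqref{eq:dual} finishes the proof.
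\end{proof}

\begin{lemma}\label{lem:height}
$h\lesssim\Delta+\sigma_1^qL\eta^2\lambda+\eta\sqrt{(Q+\omega)\lambda}$.
\end{lemma}

\begin{proof}
Let $V=\sum_{t\le\rho}\|u_t\|^2$, $\overline V=\sum_{t\le\rho}\E_t\|u_t\|^2$ and $Y=(b_\rho/b_0)^p\ge1$. Since $\|u_t\|^2=1-\nu_{t-1}/\nu_t\le\ln(\nu_t/\nu_{t-1})$, we have $V\le\frac2p\ln Y$. Since $p\le2$, we have $b_\rho^p\le b_0^p+\sum_{t\le\rho}\|g_t\|^p$, and so $\E Y\le1+\E P/b_0^p\le e^\lambda$. By Markov's inequality, $\Prob(\ln Y>\lambda+x)\le e^{-x}$ for $x\ge0$. Using $\lambda\ge1$ and then \eqref{eq:dual}, we get
\begin{equation}\label{eq:V}
\Ln{V}{m}\lesssim\lambda,\qquad\Ln{\overline V}{m}\lesssim\lambda .
\end{equation}

For $t\le\rho$, write $-\langle\nabla f(\bw_t),u_t\rangle=-\langle\nabla f(\bw_t),\E_tu_t\rangle+X_t$, and set $X_t=0$ for $t>\rho$. The $X_t$ are bounded martingale differences, and \eqref{eq:descent} gives
\[
\sum_tX_t^2\le4LH(V+\overline V).
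\]
The term $-\langle\nabla f(\bw_t),\E_tu_t\rangle$ is at most $G_t(\E_t\|u_t\|^2)^{1/2}$, and it can be positive only if $t$ is uphill or $G_t\le\eps$. By the Cauchy--Schwarz inequality, its positive parts sum to at most $((W+\omega)\overline V)^{1/2}$. Summing \eqref{eq:descent} over each initial segment of $\{1,\dots,\rho\}$ therefore yields
\[
H\le\Delta+L\eta^2\Big(1+\frac V2\Big)+\eta\sqrt{(W+\omega)\overline V}+\eta\max_k\Big|\sum_{t\le k}X_t\Big| .
\]
Take $L^m$ norms, and recall that $\|\sqrt{AB}\|_{L^m}\le(\Ln{A}{m}\Ln{B}{m})^{1/2}$ for $A,B\ge0$. By \eqref{eq:bdg}, \eqref{eq:V}, Lemma~\ref{lem:uphill} and $\sigma_1\ge1$,
\[
h\lesssim\Delta+L\eta^2\lambda+\eta\sqrt{(Q+\omega)\lambda}+\sqrt{h\cdot\sigma_1^qL\eta^2\lambda}.
\]
Since $h$ is finite, Young's inequality lets us absorb it into the left-hand side.
\end{proof}

\noindent\textbf{Stage II: Bounding the sum of squared gradients.}
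The denominator may have no moment beyond the $p$-th, and it is correlated with $H$. We therefore cannot apply H\"older's inequality to the product $Hb_\rho$ in $L^p$. The next lemma avoids this product by sorting the steps by their current height, which is known before $g_t$ is drawn.

\begin{lemma}\label{lem:energy}
$\eta\Ln{S}{p}\le b_0\Delta+C_p\,h\,\Ln{P}{p}^{1/p}$.
\end{lemma}

\begin{proof}
Let $A_t=\Delta_t+L\eta^2$. Multiply the descent inequality \eqref{eq:descent} by $b_t$ and use $\|g_t\|^2/(2b_t)\le r_t$ to get
\[
\eta\langle\nabla f(\bw_t),g_t\rangle\le b_{t-1}\Delta_t-b_t\Delta_{t+1}+A_tr_t .
\]
Summing over $t\le\rho$ gives
\begin{equation}\label{eq:S}
\eta S\le b_0\Delta+\sum_{t\le\rho}(A_tr_t+M_t),\qquad
M_t:=\eta\langle\nabla f(\bw_t),\nabla f(\bw_t)-g_t\rangle .
\end{equation}
Here $\E_tM_t=0$. Also $|M_t|\le A_t\|g_t-\nabla f(\bw_t)\|$, because $\eta G_t\le(2L\eta^2\Delta_t)^{1/2}\le A_t$.

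Partition the steps into $I_0=\{t\le\rho:A_t\le h\}$ and $I_j=\{t\le\rho:2^{j-1}h<A_t\le2^jh\}$ for $j\ge1$. Then $\{t\in I_j\}\in\cF_t$. Since $A_t\le H$, Markov's inequality gives $\Prob(I_j\ne\emptyset)\le2^{-(j-1)m}$, and this also holds trivially for $j=0$. By Assumption~\ref{as:noise}, H\"older's inequality and $m=2pq$,
\begin{equation}\label{eq:Ej}
E_j:=\Big(\E\sum_{t\in I_j}\|g_t\|^p\Big)^{1/p}\le\big(\E[P\ind_{I_j\ne\emptyset}]\big)^{1/p}\le4^{1-j}\Ln{P}{p}^{1/p}.
\end{equation}

The map $x\mapsto\sqrt{x+\|g_t\|^2}-\sqrt x$ is non-increasing, and $\nu_{t-1}\ge\sum_{s\in I_j,\,s<t}\|g_s\|^2$. Telescoping within $I_j$ thus gives
\[
\sum_{t\in I_j}r_t\le\Big(\sum_{t\in I_j}\|g_t\|^2\Big)^{1/2}\le\Big(\sum_{t\in I_j}\|g_t\|^p\Big)^{1/p},
\qquad\text{so}\qquad
\Ln{\sum_{t\in I_j}A_tr_t}{p}\le2^jhE_j .
\]
Next, apply \eqref{eq:bdg} with exponent $p\le2$, and use $\E_t\|g_t-\nabla f(\bw_t)\|^p\le2^p\E_t\|g_t\|^p$:
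\[
\Ln{\sum_{t\in I_j}M_t}{p}\lesssim\Big(\E\sum_{t\in I_j}|M_t|^p\Big)^{1/p}\lesssim2^jhE_j .
\]
Insert both bounds into \eqref{eq:S}. The claim follows from Minkowski's inequality, \eqref{eq:Ej} and $\sum_{j\ge0}2^j4^{1-j}=8$.
\end{proof}

We now take $\rho=\min\{N_\eps,n\}$ for a fixed integer $n$. Then $G_t>\eps$ for all $t\le\rho$. So we may take $\omega=0$, and
\[
\eps^2\rho\le S,\qquad P\le KS .
\]
Lemma~\ref{lem:energy} becomes $\eta\Ln{S}{p}\le b_0\Delta+C_ph(K\Ln{S}{p})^{1/p}$. Since $\Ln{S}{p}$ is finite, this implies
\begin{equation}\label{eq:closed}
\Ln{S}{p}\lesssim\frac{b_0\Delta}\eta+K^{q-1}\Big(\frac h\eta\Big)^q .
\end{equation}

It remains to bound $\lambda$. Let $y=K\Ln{S}{p}/b_0^p$, so that $1\le\lambda\le\ln(e+y)$. Lemma~\ref{lem:height} gives $Kh/(\eta b_0^{p-1})\lesssim Z\lambda$. Multiplying \eqref{eq:closed} by $K/b_0^p$ and using $(p-1)q=p$, we obtain
\[
e+y\lesssim e+Z+Z^q\ln^q(e+y)\lesssim(e+Z)^q\sqrt{e+y}.
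\]
Hence $e+y\lesssim(e+Z)^{2q}$ and $\lambda\lesssim\ell$. By Lemma~\ref{lem:height} again,
\[
h/\eta\lesssim\Delta/\eta+\sigma_1^qL\eta\,\ell+\sqrt{Q\ell}.
\]
Substitute this into \eqref{eq:closed}, divide by $\eps^2$, and use $K^{q-1}/\eps^2\le((\sigma_0+\sigma_1\eps)/\eps^2)^q$. This gives $\Ln{\min\{N_\eps,n\}}{p}\le U(\eps)$, and \eqref{eq:main} follows by monotone convergence.

By Markov's inequality, $\Prob(N_\eps\ge T)\le(U(\eps)/T)^p\le\delta$ whenever $U(\eps)\le\widetilde T$. For (a) and (b) it thus suffices to choose $\eps$ with $U(\eps)\le\widetilde T$.

For (a), let $v=\sigma_0^2/\eps^2$. Both $Q$ and $\ell$ are $\cO(\ln(e+v))$, uniformly over bounded $\sigma_0$. Therefore
\[
U(\eps)=\cO\big(\eps^{-2}(1+v)\ln^2(e+v)\big)=\cO\big(\eps^{-2}+\sigma_0^2\eps^{-4}\ln^2(e+v)\big).
\]
Take $\eps^2=C\big(\widetilde T^{-1}+\sigma_0\widetilde T^{-1/2}\ln(e+\sigma_0^2\widetilde T)\big)$ with $C\ge1$. Then $v\le\sigma_0^2\widetilde T$ and $U(\eps)=\cO(\widetilde T/C)$, which is at most $\widetilde T$ for large $C$.

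For (b), let $\eps\le1/2$. Then $\ell=\cO(\ln(1/\eps))$, and since $q>2$,
\[
U(\eps)=\cO\big(\eps^{-q(q+2)/2}\ln^{q/2}(1/\eps)\big).
\]
Take $\eps^{q(q+2)/2}=C(\ln\widetilde T)^{q/2}/\widetilde T$ with $C$ large. Then $\eps\le1/2$ and $U(\eps)\le\widetilde T$ for all large $\widetilde T$. The stated exponents are $\frac2{q+2}=\frac{2(p-1)}{3p-2}$ and $\frac4{q(q+2)}=\frac{4(p-1)^2}{p(3p-2)}$. \hfill$\blacksquare$

\begin{remark}
Several ingredients come from earlier work. \citet{faw2022} single out the iterations on which the bias may cancel the descent. \citet{wang2023} absorb the bias into the telescoping function $G_t^2/b_t$, and \citet{jin2026adam} charge the bias of Adam to increments of its second-moment estimate. \citet{attia2023} bound the largest function value as a first step, and \citet{jin2026tails} use high moments of $\sum_t\|u_t\|^2$. Multiplying the descent inequality by $b_t$ is done by \citet{kavis2022} and, for bounded objectives under heavy tails, by \citet{liu2026}. What we add is the horizon-free bound of Lemma~\ref{lem:uphill}, the $L^p$ estimate of Lemma~\ref{lem:energy}, and the self-bounding step \eqref{eq:closed} at the hitting time.
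\end{remark}

\section{Extending the analysis to the average gradient}\label{sec:avg}

With a deterministic horizon, the same lemmas control the average.

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise} with $p=2$, for every $\eta>0$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\|\nabla f(\bw_t)\|^2=\cO\left(\frac1{\sqrt\delta}\left(\frac1T+\frac{\sigma_0\ln(e+\sigma_0^2T)}{\sqrt T}\right)\right).
\]
\end{theorem}

\begin{proof}
Take $\rho=T$, $\eps=T^{-1/2}$ and $\omega=1$. Let $y=\Ln{P}{2}$, so that $\sigma_0^2T\le y\le\sigma_0^2T+\sigma_1^2\Ln{S}{2}$. Then $Q$ and $\lambda$ are $\cO(\ln(e+y))$, and by Lemma~\ref{lem:height} so is $h$. Lemma~\ref{lem:energy} gives $\Ln{S}{2}=\cO(1+\sqrt y\ln(e+y))$. Hence $y\le\sigma_0^2T+\cO(1+\sqrt y\ln(e+y))$, which forces $y=\cO(1+\sigma_0^2T)$. It follows that $\Ln{S}{2}=\cO(1+\sigma_0\sqrt T\ln(e+\sigma_0^2T))$. Apply Markov's inequality to $S^2$.
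\end{proof}

\section{Tightness in the accuracy and the confidence}\label{sec:lower}

Fix $p,L,\Delta,\sigma_0,\sigma_1,\eta$ and $\nu_0$. Let $T^*(\eps,\delta)$ be the least $T$ such that AdaGrad-Norm has $\min_{t\le T}\|\nabla f(\bw_t)\|\le\eps$ with probability at least $1-\delta$ on every problem, in any dimension, that satisfies Assumptions~\ref{as:smooth} and~\ref{as:noise}.

\begin{theorem}\label{thm:lower}
There is $\eps_0>0$ such that, uniformly over $\eps\in(0,\eps_0]$ and $\delta\in(0,1/8]$,
\[
T^*(\eps,\delta)=\begin{cases}
\Theta\big(\eps^{-4}\ln^2(1/\eps)\,\delta^{-1/2}\big),&p=2,\ \sigma_0>0,\\[3pt]
\Theta\big(\eps^{-q(q+2)/2}\ln^{q/2}(1/\eps)\,\delta^{-1/p}\big),&p<2,\ \sigma_0>0,\\[3pt]
\Theta\big(\eps^{-2}\delta^{-1/2}\big),&p=2,\ \sigma_0=0,\ \sigma_1>1.
\end{cases}
\]
If $p<2$, $\sigma_0=0$ and $\sigma_1>1$, then $T^*(\eps,\delta)$ lies between constant multiples of $\eps^{-q}\delta^{-1/p}$ and $\eps^{-q}\ln^q(1/\eps)\,\delta^{-1/p}$.
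\end{theorem}

The upper bounds follow from Theorem~\ref{thm:main}, since $T^*(\eps,\delta)\le\lceil U(\eps)\delta^{-1/p}\rceil$. The lower bounds are proved in Appendix~\ref{app:lower}. The hard problems depend on $\eps$ and $\delta$ and have dimension $\cO(\ln(1/\eps))$. In each of them the law of $g_t$ depends only on $\bw_t$. When $\sigma_0>0$, the noise first carries the iterate to the top of a long ramp of slope $2\eps$. Shocks of increasing size then slow its descent, and the last shock occurs with probability of order $\delta$.

\section{Related works}\label{sec:related}

\textbf{Confidence bounds.} \citet{ward2020} analyze AdaGrad-Norm with bounded gradients, and \citet{faw2022}, \citet{wang2023} and \citet{jin2024} analyze it under affine variance. Polylogarithmic dependence on $1/\delta$ is known under almost-sure or sub-Gaussian noise bounds \citep{kavis2022,attia2023,liu2023}, and for clipped variants \citep{chezhegov2025}. For Adam with horizon-dependent parameters and bounded variance, \citet{jin2026tails} obtain the factor $\delta^{-1/2}$ for the average, up to logarithms. Theorem~\ref{thm:avg} is a counterpart for AdaGrad-Norm under affine variance. Appendix~\ref{app:table} lists the closest results for AdaGrad-Norm.

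\medskip\noindent\textbf{Heavy tails.} For the average squared gradient norm, \citet{liu2026} obtains the rate $T^{-1/q}$ when $f$ is bounded above. \citet{jiang2027} obtains $T^{-1/q}\ln T$ for i.i.d.\ additive noise with $p\ge4/3$. These rates are faster than Theorem~\ref{thm:main}(b), and Theorem~\ref{thm:lower} shows that they fail without the extra assumptions, even for the best iterate. \citet{jin2026adam} find the sharp rates of Adam for the expected average, with a threshold at $p=6/5$.

\medskip\noindent\textbf{Lower bounds.} At constant confidence and $p=2$, logarithmic lower bounds for AdaGrad are due to \citet{jiang2025} and \citet{liu2026}; the latter already has the order $\eps^{-4}\ln^2(1/\eps)$. Our climb for $p=2$ follows their idea. \citet{chezhegov2025} use one rare shock to shrink the step size. Climbing by skewed noise and then slowing the descent by shocks appears, for the averaged criterion, in \citet{jin2026adam} and \citet{jiang2027}. Our construction uses these mechanisms while keeping every gradient above $\eps$, and tunes them to reach the exact joint order in $\eps$ and $\delta$.

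\section{Conclusion}

We bounded the $p$-th moment of the time at which AdaGrad-Norm first reaches a small gradient. This gives its exact worst-case complexity in $\eps$ and $\delta$ for every $p\in(1,2]$ when $\sigma_0>0$. A polylogarithmic gap remains when $p<2$ and $\sigma_0=0$. The proof uses a scalar step size in Lemma~\ref{lem:energy} and uniform smoothness throughout. It does not cover coordinate-wise AdaGrad or $(L_0,L_1)$-smooth objectives, and we leave those cases open.

\begin{thebibliography}{99}
\small

\bibitem[Attia and Koren(2023)]{attia2023}
A.~Attia and T.~Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. \emph{ICML}, 2023.

\bibitem[Burkholder et~al.(1972)]{bdg1972}
D.~L. Burkholder, B.~J. Davis, and R.~F. Gundy. Integral inequalities for convex functions of operators on martingales. \emph{Proc.\ Sixth Berkeley Symp.\ Math.\ Statist.\ Probab.}, 2:223--240, 1972.

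\bibitem[Chezhegov et~al.(2025)]{chezhegov2025}
S.~Chezhegov, Y.~Klyukin, A.~Semenov, A.~Beznosikov, A.~Gasnikov, S.~Horv\'ath, M.~Tak\'a\v{c}, and E.~Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. \emph{ICML}, 2025.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.

\bibitem[Faw et~al.(2022)]{faw2022}
M.~Faw, I.~Tziotis, C.~Caramanis, A.~Mokhtari, S.~Shakkottai, and R.~Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. \emph{COLT}, 2022.

\bibitem[Jiang et~al.(2025)]{jiang2025}
R.~Jiang, D.~Maladkar, and A.~Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. \emph{COLT}, 2025.

\bibitem[Jiang(2027)]{jiang2027}
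W.~Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

\bibitem[Jin et~al.(2024)]{jin2024}
R.~Jin, X.~Wang, and B.~Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

\bibitem[Jin et~al.(2026a)]{jin2026tails}
R.~Jin, Y.~Liang, and S.~Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

\bibitem[Jin et~al.(2026b)]{jin2026adam}
R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

\bibitem[Kavis et~al.(2022)]{kavis2022}
A.~Kavis, K.~Y. Levy, and V.~Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. \emph{ICLR}, 2022.

\bibitem[Liu(2026)]{liu2026}
Z.~Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. \emph{ICML}, 2026. arXiv:2605.18694.

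\bibitem[Liu et~al.(2023)]{liu2023}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. \emph{ICML}, 2023.

\bibitem[McMahan and Streeter(2010)]{mcmahan2010}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.

\bibitem[Wang et~al.(2023)]{wang2023}
B.~Wang, H.~Zhang, Z.-M. Ma, and W.~Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. \emph{COLT}, 2023. arXiv:2305.18471.

\bibitem[Ward et~al.(2020)]{ward2020}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \emph{JMLR}, 21, 2020.

\end{thebibliography}

\appendix

\section{Table of the closest results for AdaGrad-Norm}\label{app:table}

The table shows leading terms on the scale of the squared gradient norm, without logarithms. The last four rows take $\delta$ constant. A bound on the average implies the same bound on the best iterate.

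\begin{center}\small
\begin{tabular}{llll}
\toprule
Work & Setting & Criterion & Rate\\
\midrule
\citet{wang2023} & affine variance & best & $T^{-1/2}\delta^{-2}$\\
\citet{jin2024} & affine variance & average & $T^{-1/2}\delta^{-1}$\\
Theorem~\ref{thm:avg} & affine variance & average & $T^{-1/2}\delta^{-1/2}$\\
Theorem~\ref{thm:main}(a) & affine variance & best & $T^{-1/2}\delta^{-1/4}$\\
\midrule
\citet{liu2026} & bounded $p$-th moment & average & $T^{1/2-2/q}$\\
\citet{liu2026} & the same, with $f$ bounded & average & $T^{-1/q}$\\
\citet{jiang2027} & i.i.d.\ additive, $p$-th moment & average & $T^{\max\{-1/q,\,1/2-3/q\}}$\\
Theorem~\ref{thm:main}(b) & affine $p$-th moment & best & $T^{-4/(q(q+2))}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of the lower bounds in Theorem~\ref{thm:lower}}\label{app:lower}

Write $\bw=(x,z)\in\R\times\R^{\kappa+1}$, with standard basis $e_0,e_1,\dots,e_{\kappa+1}$, where $\kappa$ is chosen below. The objective is $f(x,z)=\phi(x)$. The coordinates of $z$ only record which shocks have occurred. An \emph{oracle} assigns to each point the law of the stochastic gradient returned there.

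\subsection{Slowing the descent along a ramp}

\begin{lemma}\label{lem:ramp}
There are $\theta_p,c_p>0$, depending only on $p$, with the following property. Let $\delta\in(0,1/8]$ and $a,s,R>0$. Suppose that $\phi'=a$ on $[\bar x-R,\bar x]$, and that
\[
a^p+s^p\le\sigma_0^p+\sigma_1^pa^p,\qquad\theta:=\frac{Rs}{\eta a}\ge\theta_p .
\]
Then there are $\kappa\lesssim\ln\theta$ and an oracle on $\{(\bar x,0)\}\cup\{z\ne0\}$ that satisfies Assumption~\ref{as:noise} and has this effect. Started from $(\bar x,0)$ with any value of the conditioner, AdaGrad-Norm keeps $x\in[\bar x-R,\bar x]$ for its first $\lceil c_p\theta^q\delta^{-1/p}\rceil$ iterates with probability greater than $2\delta$.
\end{lemma}

\begin{proof}
Let $c=2/(1-2^{1-p})$ and $\theta_p=8c$. Let $\kappa\ge1$ be the largest integer with $c\,2^{(p-1)(\kappa-1)}\le\theta/8$, and let $M=\lfloor2^{\kappa-1}\theta/4\rfloor\ge1$. Then $\kappa\lesssim\ln\theta$, $2^{\kappa-1}\gtrsim\theta^{q-1}$ and $M\gtrsim\theta^q$. Define shock sizes and probabilities by
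\[
J_j=2^{j-1}s\quad(1\le j\le\kappa),\qquad J_{\kappa+1}=s\Big(\frac M{8\delta}\Big)^{1/p},\qquad\pi_j=(s/J_j)^p\le1 .
\]
The \emph{phase} of $(x,z)$ is $1+\max\{j:z_j\ne0\}$, where $\max\emptyset=0$. At a point of phase $j\le\kappa+1$ with $x\in[\bar x-R,\bar x]$, the oracle returns
\[
g=ae_0+\zeta J_je_j,\qquad\Prob(\zeta=1)=\Prob(\zeta=-1)=\pi_j/2,\quad\Prob(\zeta=0)=1-\pi_j .
\]
Elsewhere it returns the exact gradient. It is unbiased, and at the noisy points $\E\|g\|^p\le a^p+\pi_jJ_j^p=a^p+s^p$. So Assumption~\ref{as:noise} holds. Phase $j$ ends, and phase $j+1$ begins, at the first draw with $\zeta\ne0$.

We analyze the process in which the ramp and this oracle extend indefinitely to the left. It agrees with the true process until $x$ leaves $[\bar x-R,\bar x]$. Measure distances along $x$ in units of $\eta a/s$. The ramp then has length $\theta$, and step $t$ moves left by $s/b_t$.

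\emph{Phases $1$ to $\kappa$.} Phase $j$ lasts $1/\pi_j=2^{p(j-1)}$ steps in expectation. During it $b_t\ge2^{j-2}s$. For $j\ge2$ this is due to the previous shock, and for $j=1$ the shock occurs at once because $\pi_1=1$. The expected distance covered in these phases is thus at most
\[
\sum_{j=1}^\kappa2\cdot2^{(p-1)(j-1)}\le c\,2^{(p-1)(\kappa-1)}\le\theta/8 .
\]
So the distance is at most $\theta/4$ with probability at least $1/2$.

\emph{Phase $\kappa+1$.} Given the earlier phases, this one ends within $M$ steps with probability
\[
1-(1-8\delta/M)^M\ge1-e^{-8\delta}>4\delta .
\]
If it does, it covers a distance of at most $M/2^{\kappa-1}\le\theta/4$, because $b_t\ge J_\kappa$.

Both events occur with probability greater than $2\delta$. In that case at least half of the ramp remains, and every later step has length at most $s/J_{\kappa+1}=(8\delta/M)^{1/p}$. The iterate therefore stays on the ramp for at least
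\[
\Big\lfloor\frac\theta2\Big(\frac M{8\delta}\Big)^{1/p}\Big\rfloor\gtrsim\theta^{1+q/p}\delta^{-1/p}=\theta^q\delta^{-1/p}
\]
further steps.
\end{proof}

\subsection{Reaching the top of the ramp}

Let $a=2\eps$ be sufficiently small, and let $\bw_1=0$. In each case below we specify $\bar x$, $R$ and $s$. We set $\phi'=a$ on $[\bar x-R,\infty)$, apart from one modification in Case 2, and
\[
\phi'(x)=\max\{0,\;a-L(\bar x-R-x)\}\qquad\text{for }x\le\bar x-R .
\]
This last piece lowers $\phi$ by $a^2/(2L)$. We use the oracle of Lemma~\ref{lem:ramp} on its domain, and the exact gradient at every point for which no oracle is specified.

In each case we check the assumptions and show that, with probability at least $1/2$, the iterate reaches $(\bar x,0)$ through points of gradient norm $a>\eps$. Lemma~\ref{lem:ramp} then gives $\Prob(N_\eps\ge c_p\theta^q\delta^{-1/p})>\delta$, and therefore
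\begin{equation}\label{eq:lower}
T^*(\eps,\delta)\ge c_p\theta^q\delta^{-1/p}.
\end{equation}

\paragraph{Case 1: $\sigma_0=0$ and $\sigma_1>1$.} Take $\bar x=0$, $R=\Delta/(2a)$ and $s=(\sigma_1^p-1)^{1/p}a$. The iterate starts at the top of the ramp. The initial gap is $\Delta/2+a^2/(2L)\le\Delta$, and $\theta=\Theta(1/\eps)$.

\paragraph{Case 2: $\sigma_0>0$ and $p=2$.} Take $s=\sigma_0$ and $n=\lfloor1/a\rfloor$. For $1\le k\le n$, let
\[
\alpha_k=\frac{\eta}{\sqrt{k+\nu_0a^2/\sigma_0^4}},\qquad x_0=0,\qquad x_k=x_{k-1}-\alpha_k .
\]
For small $a$ we have $\eta/\sqrt{2k}\le\alpha_k\le\eta/\sqrt k$. Put $\bar x=x_n$ and $R=\frac L{4a}\sum_{k\le n}\alpha_k^2$. On $[x_n,0]$, replace $\phi'=a$ by
\[
\phi'(x)=a-L\operatorname{dist}(x,\{x_0,\dots,x_n\}).
\]
Then $\phi'$ is $L$-Lipschitz and equals $a$ at every $x_k$. Integrating gives $\phi(x_n)=\phi(0)-a\sum_k\alpha_k+aR$. Together with $\phi'\le a$ on $[x_n,0]$, this shows that
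\[
\phi(0)-\inf\phi\le a\sum_{k\le n}\alpha_k+\frac{a^2}{2L}\le2\eta\sqrt a+\frac{a^2}{2L}\le\Delta .
\]

At each point $(x_k,0)$ with $0\le k<n$, the oracle returns $(\sigma_0^2/a)e_0$ with probability $a^2/\sigma_0^2$, and $0$ otherwise. Its mean is $ae_0$ and its second moment is $\sigma_0^2$. A zero answer changes neither the iterate nor the conditioner. The $k$-th nonzero answer moves the iterate from $x_{k-1}$ to $x_k$. So $(\bar x,0)$ is reached almost surely. Here $R=\Theta(a^{-1}\ln(1/a))$, and so $\theta=\Theta(\eps^{-2}\ln(1/\eps))$.

\paragraph{Case 3: $\sigma_0>0$ and $p<2$.} Take $s=\sigma_0$, and set
\[
\pi=\Big(\frac{2a}{\sigma_0}\Big)^q,\qquad n=\Big\lfloor\frac1{2\pi}\Big\rfloor,\qquad
\beta=\sqrt{\frac{(q-2)\ln(1/a)}{2n}},\qquad\mu_k=\beta\sqrt{\nu_0}\,(1+\beta^2)^{(k-1)/2}.
\]
Since $q>2$, for $1\le k\le n$ and small $a$ we have
\[
\mu_k\le\beta\sqrt{\nu_0}\,e^{n\beta^2/2}=\cO\big(a^{(q+2)/4}\sqrt{\ln(1/a)}\big)\le a .
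\]
Let $x_k=k\eta\beta/\sqrt{1+\beta^2}$ and $\bar x=R=x_n$. The initial gap is $a^2/(2L)\le\Delta$. At $(x_{k-1},0)$, for $1\le k\le n$, the oracle returns
\[
-\mu_ke_0\ \text{ with probability }1-\pi,\qquad\frac{a+(1-\pi)\mu_k}{\pi}\,e_0\ \text{ with probability }\pi .
\]
Its mean is $ae_0$, and its $p$-th moment is at most $a^p+(2a)^p\pi^{1-p}=a^p+\sigma_0^p$.

With probability $(1-\pi)^n\ge1/2$, the first $n$ answers are $-\mu_1e_0,\dots,-\mu_ne_0$. On this event, induction gives $\nu_k=\nu_0(1+\beta^2)^k$ and $\bw_{k+1}=(x_k,0)$ for $k\le n$. So $(\bar x,0)$ is reached. Here $R=\Theta(n\beta)=\Theta(a^{-q/2}\sqrt{\ln(1/a)})$, and so $\theta=\Theta(\eps^{-1-q/2}\sqrt{\ln(1/\eps)})$.

\medskip
In all three cases $\theta\ge\theta_p$ for small $\eps$, and no smallness condition on $\eps$ involves $\delta$. Substituting the three values of $\theta$ into \eqref{eq:lower} gives the lower bounds of Theorem~\ref{thm:lower}. \hfill$\blacksquare$

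\end{document}
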